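\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\cG}{\mathcal{G}}

\title{On Empirical Bayes Estimation of Covariance Matrices\\
with Fewer Replicates than Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical Bayes estimation of many $p\times p$ covariance matrices, each observed through $k$ Gaussian replicates. The prior is arbitrary, except that the eigenvalues lie in a fixed interval $[1,\kappa]$. We show that the marginal distribution of the data determines the posterior mean for every prior if and only if $k\ge p$. For $k<p$ no procedure is asymptotically optimal. Our main result is that the cost of this failure does not grow with the dimension: a rule computed from the empirical distribution has limiting regret $O(k^{-2})$ per dimension, however large $p$ is. For $\kappa<2$ the limiting minimax regret is $e^{-\Theta(k)}$, uniformly over $p>k$. The number of units needed for a small regret is $e^{\Theta(pk)}$. In contrast, the classical remedy of holding out one replicate has worst-case regret bounded away from zero, uniformly in $k$.
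\end{abstract}

{\bf Keywords: F-modeling, minimax regret, partial identification, singular Wishart distribution.}

\section{Introduction}\label{sec:intro}

Robbins (1956) observed that a statistician who faces many parallel problems can often do as well as one who knows the prior. The reason is that the Bayes rule is a functional of the marginal distribution of the data, which can be learned. The excess risk over the Bayes rule, or regret, is now well understood for normal and Poisson means (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021).

For variances the problem goes back at least to Robbins (1982). Kwon and Zhao (2023) found a Bayes rule that is a ratio of two tail integrals of the marginal distribution function. They named the resulting method F-modeling, to set it beside the f-modeling and g-modeling of Efron (2014). Nonparametric theory for scalar variances has since been developed by Ignatiadis and Sen (2025), Ho (2025), and Zhao and Sugasawa (2026). In all these works the marginal distribution determines the Bayes rule.

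When each unit is measured at $p$ times or under $p$ conditions, its variance becomes a covariance matrix. Champion (2003) and Tai and Speed (2006) pool such matrices through parametric priors. For a nonparametric prior, Pensky (1999) constructed an asymptotically optimal estimator, and Haff et al.\ (2011) studied recovery of the prior. Both use the Wishart density, which exists only when the number $k$ of degrees of freedom is at least $p$. A separate literature borrows strength within a single matrix (Haff, 1980; Xin and Zhao, 2020; Yekutieli et al., 2026). We know of no nonparametric regret theory for many matrices with $k<p$. This is the case where pooling matters most, since every sample covariance matrix is singular.

The obstacle is identification. Robbins (1956) met it in the binomial model, where the marginal law of $k$ trials yields only the Bayes rule for $k-1$ trials. The standard remedy is to hold out one replicate and predict it from the others (Johns, 1957; Ignatiadis et al., 2023). This is the only general method we know that applies to singular Wishart data.

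In this work we show that the posterior mean is identified exactly when $k\ge p$. We then prove that it is \emph{nearly} identified as soon as $k$ is large, whatever the dimension. Two priors with the same marginal distribution have posterior means whose mean squared distance, per dimension, is $O(k^{-2})$. If the eigenvalues vary by less than a factor of two, the distance is exponentially small in $k$, and this order is exact. We turn these facts into finite-sample regret bounds and find the order of the logarithm of the required number of units. Finally, we show that the hold-out method has no such guarantee, because in high dimension the last replicate can reduce the Bayes risk from a constant to nearly zero.

The proof starts from the differential equation behind the tail integrals of Kwon and Zhao. For matrices it is an underdetermined divergence equation. We prove dimension-free inequalities of Poincar\'e type for the difference of two solutions, and integrate them along a heat flow that starts from a less noisy experiment than the one observed.

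\section{Empirical Bayes Estimator for Covariance Matrices}\label{sec:est}

For $i=0,1,\ldots,N$, let $X_i$ be a $p\times k$ matrix. The pairs $(\Sigma_i,X_i)$ are independent, and
\begin{equation}\label{model}
\begin{cases}
\text{given $\Sigma_i$, the columns of $X_i$ are independent } N_p(0,\Sigma_i),\\
\Sigma_i\sim G.
\end{cases}
\end{equation}
The prior belongs to the set $\cG$ of all distributions on $\{\Sigma: I\preceq\Sigma\preceq\kappa I\}$, where $\kappa>1$. The columns may be residual contrasts from a linear model. If only $W_i=X_iX_i^\top$ is recorded, a copy of $X_i$ is obtained by multiplying any $p\times k$ square root of $W_i$ on the right by a uniformly distributed orthogonal matrix.

We write $F_G$ and $f_G$ for the marginal distribution and density of $X_i$, and $\varphi_\Sigma$ for its density given $\Sigma$. The Euclidean norm and inner product of vectors, matrices and arrays are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

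When $k\ge p$, F-modeling extends directly.

\begin{theorem}\label{thm:F}
Assume Model (\ref{model}) with $k\ge p$. Let $F^W$ be the marginal distribution of $W=XX^\top$, and put $\omega(V)=(\det V)^{-(k-p-1)/2}$. Under the loss $(\det\Sigma)^{(p+1)/2}\|\hat\Sigma-\Sigma\|^2$, the Bayes rule is
\[
\frac1{p+1}\left\{\frac{\int_{V\succ W}V\,\omega(V)\,dF^W(V)}{\int_{V\succ W}\omega(V)\,dF^W(V)}-W\right\}.
\]
\end{theorem}

For $p=1$ this is the rule of Kwon and Zhao (2023). For $k<p$ no observation lies above another in the Loewner order, and the formula has no meaning.

From now on we use the loss $L(\hat\Sigma,\Sigma)=p^{-1}\|\hat\Sigma-\Sigma\|^2$, whose Bayes rule is
\[
M_G(X)=E_G(\Sigma\mid X).
\]
On this scale the constant estimator $I$ has risk at most $(\kappa-1)^2$, while the sample covariance $W/k$ has risk at least $(p+1)/k$.

Let $x_\alpha$ be column $\alpha$ of $X$. Stein's identity gives
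\begin{equation}\label{stein}
\int M_G\,\nabla_{x_\alpha}h\;dF_G=\int x_\alpha h\;dF_G,\qquad \alpha=1,\ldots,k,
\end{equation}
for smooth test functions $h$. Thus $M_G$ is a Stein kernel in each column, in the terminology of Courtade et al.\ (2019). For $p=1$, equation (\ref{stein}) is solved by a tail integral. In general, let
\begin{equation}\label{cf}
\psi_G(T)=\int e^{-\tr(T^\top\Sigma T)/2}\,dG(\Sigma),\qquad T\in\mathbb R^{p\times k},
\end{equation}
be the characteristic function of $F_G$. Equation (\ref{stein}) says that the Fourier transform of $f_GM_G$, multiplied on the right by $T$, equals $-\nabla\psi_G(T)$. It therefore specifies a $p\times p$ matrix in only $k$ directions.

We select a solution of (\ref{stein}) by fitting a mixture to the empirical distribution $F_N$ of $X_1,\ldots,X_N$. Let $d(P,Q)$ be the $L^2$ distance between the characteristic functions of $P$ and $Q$, weighted by the standard normal distribution on $\mathbb R^{p\times k}$. This is the Gaussian kernel distance of Gretton et al.\ (2012). Following the minimum distance principle of Deely and Kruse (1968), define
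\begin{equation}\label{est}
\hat G\in\arg\min_{H\in\cG}d(F_H,F_N),\qquad \hat\Sigma_0=M_{\hat G}(X_0).
\end{equation}
A minimizer exists because $\cG$ is weakly compact, and any measurable choice will do. For $k<p$, $\hat G$ need not be close to $G$. It serves only to select a solution.

Estimating $\Sigma_0$ with the help of $N$ other units is the finite Bayes problem of Efron (2019). The regret of an estimator $\tilde\Sigma_0$, and the minimax regret, are
\[
\Reg(\tilde\Sigma_0,G)=EL(\tilde\Sigma_0,\Sigma_0)-EL(M_G(X_0),\Sigma_0)=\frac1pE\|\tilde\Sigma_0-M_G(X_0)\|^2,
\]
\[
R_N(p,k)=\inf_{\tilde\Sigma_0}\sup_{G\in\cG}\Reg(\tilde\Sigma_0,G).
\]
The sequence $R_N(p,k)$ is nonincreasing in $N$. We denote its limit by $R_\infty(p,k)$.

\section{Theoretical Properties}\label{sec:theory}

We first determine when asymptotic optimality is possible.

\begin{theorem}\label{thm:threshold}
Assume Model (\ref{model}). If $k\ge p$, then $\sup_{G\in\cG}\Reg(\hat\Sigma_0,G)\to0$ as $N\to\infty$. If $k<p$, there are $G_+,G_-\in\cG$ with $F_{G_+}=F_{G_-}$ such that, for every $N$ and every estimator,
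\[
\max_{\pm}\Reg(\tilde\Sigma_0,G_\pm)\ \ge\ \frac{2\kappa^2}{k+1}\left(\frac{\kappa-1}{4\kappa}\right)^{2k+2}.
\]
\end{theorem}

The first part is to be expected from Pensky (1999). The priors in the second part are built from random orthogonal matrices of determinant $+1$ and $-1$. The sign of the determinant is invisible in $k$ replicates, but it changes the posterior mean.

Since (\ref{stein}) leaves $p-k$ directions free, one might expect the regret to be of constant order when $p$ is much larger than $k$. The next theorem, which is our main result, shows that it is not. Put
\[
\rho_k=\begin{cases}\kappa^4/k^2,&\kappa\ge2,\\[2pt]
\min\{\kappa^4/k^2,\ e^{-(2-\kappa)^2k/560}\},&1<\kappa<2.\end{cases}
\]
Let $F_G^\circ$ be the marginal distribution of $X$ when $\Sigma$ is replaced by $\Sigma-I/2$. Since $F_G$ is the convolution of $F_G^\circ$ with a known normal distribution, $F_G$ determines $F_G^\circ$.

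\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $p,k\ge1$ and all $G,H\in\cG$,
\[
\frac1p\int\|M_H-M_G\|^2\,dF_G\ \le\ C\rho_k+C\kappa^2\sqrt\tau,
\]
where $\tau$ is the total variation distance between $F_G^\circ$ and $F_H^\circ$. In particular, the left side is at most $C\rho_k$ whenever $F_G=F_H$.
\end{theorem}

Applying this with $H=\hat G$ gives a finite-sample bound.

\begin{theorem}\label{thm:upper}
Assume Model (\ref{model}). There is an absolute constant $C$ such that, for all $p,k,N\ge1$, the estimator (\ref{est}) satisfies
\begin{equation}\label{upper}
\sup_{G\in\cG}\Reg(\hat\Sigma_0,G)\ \le\ C\rho_k+C\kappa^2\left\{\frac{(5\kappa)^{4pk}}{N}\right\}^{1/24}.
\end{equation}
\end{theorem}

The second term is small once $\log N$ exceeds a multiple of $pk$. This is the dimension of one observation, whereas the parameter has dimension $p(p+1)/2$. No method can manage with a smaller order. Put $\varrho=\min\{1/5,(\kappa-1)/(\kappa+1)\}$ and $c_\kappa=\varrho^2/15$.

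\begin{theorem}\label{thm:lower}
Assume Model (\ref{model}) with $p\ge2$ and $k\le p$. If $1\le N\le e^{c_\kappa pk}/64$, then $R_N(p,k)\ge c_\kappa$.
\end{theorem}

Theorems \ref{thm:threshold}, \ref{thm:upper} and \ref{thm:lower} combine as follows.

\begin{corollary}
(i) For all $p>k$,
\[
\frac{2\kappa^2}{k+1}\left(\frac{\kappa-1}{4\kappa}\right)^{2k+2}\le R_\infty(p,k)\le C\rho_k .
\]
Hence, for fixed $\kappa<2$, $\log\{1/R_\infty(p,k)\}\asymp k$ as $k\to\infty$, uniformly over $p>k$.

(ii) Fix $\kappa$ and $0<\epsilon<c_\kappa$. There is $k_0$, depending only on $\kappa$ and $\epsilon$, such that the smallest $N$ with $R_N(p,k)\le\epsilon$ satisfies $\log N\asymp pk$, uniformly over $k_0\le k\le p$.
\end{corollary}

To estimate all $N+1$ matrices, compute $\hat\Sigma_i$ as in (\ref{est}), fitting the mixture to the other $N$ units. The bound carries over to any selected subset.

\begin{corollary}
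Let $\mathcal C\subseteq\{0,\ldots,N\}$ depend on the data in any way. For every $G\in\cG$,
\[
\frac1{N+1}E\sum_{i\in\mathcal C}\big\{L(\hat\Sigma_i,\Sigma_i)-L(M_G(X_i),\Sigma_i)\big\}
\]
is at most the right side of (\ref{upper}).
\end{corollary}

Indeed, given all the data, the $i$th term has expectation $p^{-1}\|\hat\Sigma_i-M_G(X_i)\|^2\ge0$. The expected sum is therefore largest when every unit is selected.

\section{Comparison with the Hold-out Method}\label{sec:compare}

Let $X^{(-\alpha)}$ be $X$ without column $\alpha$. The regression of $x_\alpha x_\alpha^\top$ on $X^{(-\alpha)}$ is observable and equals $E_G(\Sigma\mid X^{(-\alpha)})$. With infinitely many units, the method of Ignatiadis et al.\ (2023), applied to these responses, therefore returns
\[
\bar M_G(X)=\frac1k\sum_{\alpha=1}^kE_G(\Sigma\mid X^{(-\alpha)}).
\]
It gives up only one replicate in $k$, so one might hope that its regret is small for large $k$. In high dimension this is false.

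\begin{theorem}\label{thm:holdout}
Assume Model (\ref{model}). For every $k\ge2$,
\[
\sup_{p}\ \sup_{G\in\cG}\ \frac1p\int\|\bar M_G-M_G\|^2\,dF_G\ \ge\ \frac{\varrho^2}{2}.
\]
\end{theorem}

The corresponding limit for the estimator (\ref{est}) is at most $C\rho_k$, which tends to zero with $k$. So Theorem \ref{thm:main} cannot be obtained by arguing that one replicate carries little information.

\section{Conclusion}

With fewer replicates than dimensions, empirical Bayes estimation of covariance matrices cannot be asymptotically optimal. It can nevertheless come within $\epsilon$ of the Bayes risk with a number of replicates that does not depend on the dimension. That number is $O(\epsilon^{-1/2})$ for every $\kappa$, and has exact order $\log(1/\epsilon)$ for $\kappa<2$. The dimension determines instead how many units are needed.

Several questions remain. For $\kappa\ge2$ our upper and lower bounds on $R_\infty$ do not match. The exponential bound rests on a log-concavity property that we can prove only for $\kappa<2$, and we do not know whether the value $2$ has any real meaning. The constants and the exponent $1/24$ have not been optimized, and we do not claim that (\ref{est}) can be computed efficiently. Our results concern the posterior mean of $\Sigma$. Stein's loss requires the posterior mean of $\Sigma^{-1}$, which does not solve (\ref{stein}), and we do not know whether it obeys a dimension-free bound.

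\appendix
\section{Technical proofs}

\noindent\textbf{Proof of Theorem \ref{thm:F}.}
By the form of the Wishart density,
\[
\omega(V)\,dF^W(V)=c\int(\det\Sigma)^{-k/2}e^{-\tr(\Sigma^{-1}V)/2}\,dG(\Sigma)\,dV .
\]
Substitute $V=W+U$ with $U\succ0$. The function $e^{-\tr(\Sigma^{-1}U)/2}$ is $c'(\det\Sigma)^{(p+1)/2}$ times the Wishart density with $p+1$ degrees of freedom, whose mean is $(p+1)\Sigma$. The stated expression therefore equals
$E\{(\det\Sigma)^{(p+1)/2}\Sigma\mid W\}/E\{(\det\Sigma)^{(p+1)/2}\mid W\}$, which is the Bayes rule. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:threshold}.}
Write $r(G,H)=p^{-1}\int\|M_H-M_G\|^2dF_G$. Since $\hat G$ is independent of $X_0$, we have $\Reg(\hat\Sigma_0,G)=E\,r(G,\hat G)$. The empirical characteristic function is unbiased with variance at most $1/N$. By the triangle inequality and the definition of $\hat G$,
\begin{equation}\label{drate}
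E\,d(F_{\hat G},F_G)^2\le4E\,d(F_N,F_G)^2\le4/N .
\end{equation}

\emph{The case $k\ge p$.} Here $TT^\top$ ranges over all positive semidefinite matrices, so (\ref{cf}) gives the Laplace transform of $G$ and determines $G$. Thus $r(G,H)=0$ whenever $d(F_G,F_H)=0$. By dominated convergence, both functions are continuous on the compact set $\cG^2$. Hence for each $\epsilon>0$ there is $\delta>0$ such that $d\le\delta$ implies $r\le\epsilon$. Since $r\le\kappa^2$, the claim follows from (\ref{drate}).

\emph{The case $p=m:=k+1$.} Let $O$ be uniform on the orthogonal group $O(m)$, and put
\[
\Sigma=aI+bJ,\qquad J=\frac{O+O^\top}2,\qquad a=\frac{\kappa+1}2,\qquad b=\frac{\kappa-1}2 .
\]
Let $G_\pm\in\cG$ be the law of $\Sigma$ given $\det O=\pm1$. Given $T\in\mathbb R^{m\times k}$, choose a reflection $P$ in a hyperplane containing the columns of $T$. The map $O\mapsto OP$ exchanges the two conditional laws and preserves $\tr(T^\top OT)=\tr(T^\top JT)$. By (\ref{cf}), $F_{G_+}=F_{G_-}$.

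We next compute $\Delta=E_+\det\Sigma-E_-\det\Sigma$. Expand $\det(aI+bJ)$ in principal minors of $J$. A minor that omits index $i$ is unchanged when column $i$ of $O$ changes sign, so it does not contribute to $\Delta$. Therefore
\[
\Delta=2b^mE(\det O\det J)=2(b/2)^mE\det(I+O^2).
\]
Now $\det(I+O^2)=|\det(I+\mathrm iO)|^2=|\sum_{j=0}^m\mathrm i^j\chi_j(O)|^2$, where $\chi_j$ is the character of the $j$th exterior power of $\mathbb C^m$. These $m+1$ representations of $O(m)$ are irreducible and pairwise inequivalent (Goodman and Wallach, 2009), so their characters are orthonormal. Hence $\Delta=2(m+1)(b/2)^m$.

Let $y$ be one more replicate. Because $W$ is singular, $\det(W+yy^\top)=y^\top\adj(W)y$. It follows that
\[
E\{\langle\Sigma,\adj W\rangle\mid\Sigma\}=E\{\det(W+yy^\top)\mid\Sigma\}=m!\det\Sigma ,
\]
and so $E\langle M_{G_+}-M_{G_-},\adj W\rangle=m!\,\Delta$ under the common marginal law. The matrix $\adj W$ has rank one and norm $\det(X^\top X)$. This norm is at most $\kappa^k\det(X^\top\Sigma^{-1}X)$, and the last determinant is distributed as a product of independent $\chi^2_2,\ldots,\chi^2_m$ variables. Thus $E\|\adj W\|^2\le\kappa^{2k}m!\,(m+2)!/6$. By the Cauchy--Schwarz inequality,
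\begin{equation}\label{block}
E\|M_{G_+}-M_{G_-}\|^2\ge\frac{6\Delta^2}{\kappa^{2k}(m+1)(m+2)}\ge18\kappa^2\left(\frac{\kappa-1}{4\kappa}\right)^{2m}.
\end{equation}

\emph{General $p>k$.} Take $\Sigma$ block diagonal, with $\lfloor p/m\rfloor\ge p/(2m)$ independent blocks from $G_\pm$ and the identity on the remaining coordinates. The marginal laws still agree, and (\ref{block}) adds over the blocks. The whole data set has the same law under the two priors. The average of the two regrets of any estimator is therefore at least $(4p)^{-1}E\|M_{G_+}-M_{G_-}\|^2$, which gives the bound. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
We use three standard facts. Let $x\sim N_p(0,S)$, let $g$ be a smooth vector field with Jacobian $\partial g$, and put $\delta_Sg=g^\top S^{-1}x-\operatorname{div}g$. Integration by parts, applied once and then twice, gives
\begin{equation}\label{ibp}
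E(h\,\delta_Sg)=E\langle g,\partial h\rangle,\qquad
E(\delta_Sg)^2=E\,g^\top S^{-1}g+E\tr\{(\partial g)^2\}.
\end{equation}
The Gaussian Poincar\'e inequality states that $E\|g-Eg\|^2\le\|S\|_{\rm op}E\|\partial g\|^2$. Finally, a density of the form $e^{-\lambda\|x\|^2/2}$ times a log-concave function, with $\lambda>0$, has covariance matrix at most $\lambda^{-1}I$ (Brascamp and Lieb, 1976).

\medskip
\emph{Step 1: the heat flow.}
Let $\eta=\pm1$ with equal probabilities. Draw $\Sigma$ from $G$ if $\eta=1$ and from $H$ otherwise. For $t\in[1/2,1]$, let $X$ have independent columns with covariance
\[
\Sigma_t=\Sigma-(1-t)I,\qquad tI\preceq\Sigma_t\preceq(\kappa-1+t)I .
\]
Let $f_t$ be the marginal density of $X$. Expectations refer to this joint law at the current $t$. Define
\[
q=E(\eta\mid X),\qquad D=E(\eta\Sigma\mid X),\qquad A=E(\eta\Sigma_t\mid X),\qquad B=E(\Sigma_t\mid X).
\]
Then $A=D-(1-t)qI$, and $A$ and $B$ are symmetric with operator norm at most $\kappa$. These functions are smooth in $(t,X)$. Their derivatives are polynomials in posterior moments of $\eta$, $\Sigma$, $\Sigma_t^{-1}$ and $\Sigma_t^{-1}X$, so they grow at most polynomially in $\|X\|$. Since $f_t$ has Gaussian tails, all integrations by parts and differentiations under the integral below are valid.

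Let $v=E(\xi\mid X)$, where $\xi$ is a bounded function of $(\eta,\Sigma)$ that does not depend on $t$. Both $f_t$ and $f_tv$ solve the heat equation $\partial_t=\frac12\nabla^2$ on $\mathbb R^{p\times k}$. Direct differentiation gives
\[
\partial_t(f_t\|v\|^2)=\tfrac12\nabla^2(f_t\|v\|^2)-f_t\|\nabla v\|^2 ,
\]
so $\frac{d}{dt}E\|v\|^2=-E\|\nabla v\|^2$. This identity is known; see, for example, Klartag and Putterman (2023). Let $x$ be the first column of $X$, and let $\partial$ denote differentiation in $x$ only. The columns are exchangeable, so $E\|\nabla v\|^2=kE\|\partial v\|^2$. Consequently
\[
u(t)=p^{-1}E\|D\|^2+Eq^2\le2\kappa^2,\qquad w(t)=p^{-1}E\|E(\Sigma\mid X)\|^2\le\kappa^2
\]
are nonincreasing, and
\begin{equation}\label{link}
E\|\partial A\|^2\le\frac{2p}k|u'|,\qquad E\|\partial B\|^2=\frac pk|w'|,\qquad u\le\frac2pE\|A\|^2+3Eq^2 .
\end{equation}

The quantity $E|q|$ is the total variation distance between the laws of $X$ given $\eta=1$ and given $\eta=-1$. It equals $\tau$ at $t=1/2$ and does not increase under convolution. Since $|q|\le1$ and $E\|x\|^4\le3\kappa^2p^2$,
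\begin{equation}\label{qsmall}
Eq^2\le\tau,\qquad E(q^2\|x\|^2)\le\kappa p\sqrt{3\tau}.
\end{equation}
Put $\varepsilon=17\kappa^2\sqrt\tau$.

\medskip
\emph{Step 2: an inequality for every $\kappa$.}
In this step repeated indices are summed from $1$ to $p$. Applying (\ref{ibp}) given $(\eta,\Sigma)$ and the other columns, we obtain for functions $h$ of $X$
\begin{equation}\label{two}
E(x_lh)=E(B_{lr}\partial_rh),\qquad E(q\,x_jh)=E(A_{ji}\partial_ih).
\end{equation}
Define the vector $\phi$ by $\phi_j=A_{jl}x_l-B_{lr}\partial_rA_{jl}$. The second identity in (\ref{two}) gives
\begin{align*}
E(q\langle x,\phi\rangle)={}&E\|A\|^2+E(x_lA_{ji}\,\partial_iA_{jl})\\
&-E(A_{ji}\,\partial_iB_{lr}\,\partial_rA_{jl})-E(A_{ji}B_{lr}\,\partial_i\partial_rA_{jl}).
\end{align*}
By the first identity,
\[
E(x_lA_{ji}\,\partial_iA_{jl})=E(B_{lr}\,\partial_rA_{ji}\,\partial_iA_{jl})+E(B_{lr}A_{ji}\,\partial_r\partial_iA_{jl}).
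\]
The second derivatives cancel, leaving
\begin{equation}\label{key}
E\|A\|^2=E(q\langle x,\phi\rangle)-E(B_{lr}\,\partial_rA_{ji}\,\partial_iA_{jl})+E(A_{ji}\,\partial_iB_{lr}\,\partial_rA_{jl}).
\end{equation}
In each of the last two terms, a matrix of operator norm at most $\kappa$ acts on one index of a three-way array, and the result is paired with another such array. These terms are therefore bounded in absolute value by $\kappa E\|\partial A\|^2$ and $\kappa(E\|\partial A\|^2\,E\|\partial B\|^2)^{1/2}$.

For the first term, let $A_j$ be column $j$ of $A$. Then $\phi_j=E\{\delta_{\Sigma_t}(\Sigma_tA_j)\mid X\}$. By Jensen's inequality and (\ref{ibp}), $E\|\phi\|^2\le\kappa E\|A\|^2+\kappa^2E\|\partial A\|^2$. Also $|q\langle x,\phi\rangle|\le\|\phi\|^2/(2\kappa)+\kappa q^2\|x\|^2/2$. Substituting in (\ref{key}) and rearranging,
\[
E\|A\|^2\le3\kappa E\|\partial A\|^2+2\kappa\big(E\|\partial A\|^2\,E\|\partial B\|^2\big)^{1/2}+\kappa E(q^2\|x\|^2).
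\]
With (\ref{link}) and (\ref{qsmall}) this yields
\begin{equation}\label{ode}
u\le\frac{12\kappa}k|u'|+\frac{6\kappa}k\sqrt{|u'|\,|w'|}+\varepsilon\qquad\text{on }[1/2,1].
\end{equation}

Suppose $u(1)>2\varepsilon$. Then $u>2\varepsilon$ on the whole interval. Divide (\ref{ode}) by $u$, integrate, and apply the Cauchy--Schwarz inequality:
\[
\frac14\le\frac{12\kappa}k\log\frac{2\kappa^2}{u(1)}+\frac{6\kappa}k\left(\int_{1/2}^1\frac{|u'|}{u^2}\int_{1/2}^1|w'|\right)^{1/2}\le\frac{23\kappa^2}{k\sqrt{u(1)}} .
\]
The last step uses $\log y\le\sqrt y$, $\int|u'|/u^2\le1/u(1)$ and $\int|w'|\le\kappa^2$. In all cases, therefore,
\begin{equation}\label{poly}
u(1)\le2\varepsilon+92^2\kappa^4/k^2 .
\end{equation}

\medskip
\emph{Step 3: an inequality for $\kappa<2$.}
Let $t\in[\kappa/2,1]$, so that $I/2\preceq\Sigma_t\preceq2I$. Write $X=(x,Y)$, where $Y$ holds the other columns. Let $\Sigma^*$ be a second draw from the posterior of $\Sigma$ given $X$, conditionally independent of $(\eta,\Sigma)$. The conditional density of $x$ given $(\Sigma,\Sigma^*,Y)$ is proportional to $\varphi_{\Sigma_t}\varphi_{\Sigma_t^*}/f_t$, and hence to
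\[
\frac{\exp\big[-\tfrac12x^\top\{\Sigma_t^{-1}+(\Sigma_t^*)^{-1}-t^{-1}I\}x\big]}{e^{\|x\|^2/(2t)}f_t(x,Y)} .
\]
The denominator is a mixture of the log-convex functions $\exp\{\frac12x^\top(t^{-1}I-S^{-1})x\}$ with $S\succeq tI$, so it is log-convex. The matrix in the numerator has eigenvalues at least
\[
\frac2{\kappa-1+t}-\frac1t=\frac{t-\kappa+1}{t(\kappa-1+t)}\ge\lambda:=\frac{2-\kappa}4 .
\]
The density is even, so its mean is zero. The Brascamp--Lieb inequality gives
\begin{equation}\label{replica}
E(xx^\top\mid\Sigma,\Sigma^*,Y)\preceq\lambda^{-1}I .
\end{equation}

Fix $j$, and put $v=A_j$, $V=E\|v\|^2$, $Q=E\|\partial v\|^2$ and $Z=E(q^2x_j^2)$. Let $\bar v=E(v\mid\Sigma,Y)$, and let $\bar v^*$ be the same function evaluated at $(\Sigma^*,Y)$. The Gaussian Poincar\'e inequality gives $E\|v-\bar v\|^2\le2Q$. Given $X$, the vectors $\bar v$ and $\bar v^*$ are independent copies and $v$ is constant. Hence $E\|\bar v-\bar v^*\|^2\le2E\|\bar v-v\|^2\le4Q$, and (\ref{replica}) gives
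\begin{equation}\label{diff}
E\langle\bar v-\bar v^*,x\rangle^2\le4Q/\lambda .
\end{equation}

Let $\zeta=\delta_{\Sigma_t}v$. By (\ref{ibp}),
\[
E\zeta^2\le2V+Q,\qquad E(\zeta\langle\bar v,x\rangle)=E\langle v,\bar v\rangle=E\|\bar v\|^2 .
\]
By (\ref{ibp}) and (\ref{two}), $E(\zeta h)=E(q\,x_jh)$ for every test function $h$ of $X$. Thus $E(\zeta\mid X)=qx_j$, and conditional independence gives $E(\zeta\langle\bar v^*,x\rangle)=E(qx_j\langle\bar v,x\rangle)$. Subtracting,
\[
E\|\bar v\|^2=E(\zeta\langle\bar v-\bar v^*,x\rangle)+E(qx_j\langle\bar v,x\rangle).
\]
We have $E\langle\bar v,x\rangle^2=E\,\bar v^\top\Sigma_t\bar v\le2V$ and $V=E\|\bar v\|^2+E\|v-\bar v\|^2$. With (\ref{diff}), it follows that
\begin{align*}
V&\le2Q+\sqrt{(2V+Q)\,4Q/\lambda}+\sqrt{2VZ}\\
&\le2Q+\frac{2V+Q}8+\frac{8Q}\lambda+\frac V4+2Z .
\end{align*}
Rearranging and summing over $j$,
\[
E\|A\|^2\le\frac{70}{2-\kappa}E\|\partial A\|^2+4E(q^2\|x\|^2).
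\]
By (\ref{link}) and (\ref{qsmall}), $u\le280|u'|/\{(2-\kappa)k\}+\varepsilon$ on $[\kappa/2,1]$. Since $u'\le0$, Gr\"onwall's inequality gives
\begin{equation}\label{expo}
u(1)\le\varepsilon+8e^{-(2-\kappa)^2k/560}.
\end{equation}

\medskip
\emph{Step 4: conclusion.}
At $t=1$ we have $f_G=(1+q)f_1$ and $f_H=(1-q)f_1$. Therefore $2D=M_G-M_H+q(M_G+M_H)$ and $f_G\le2f_1$, so
\[
\frac1p\int\|M_G-M_H\|^2dF_G\le16u(1)+16\kappa^2\tau .
\]
The theorem follows from (\ref{poly}) and (\ref{expo}). \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
Let $n=pk$ and $d=d(F_G,F_H)$, and let $g$ be the difference of the densities of $F_G^\circ$ and $F_H^\circ$. Its Fourier transform is $e^{\|T\|^2/4}\psi$, where $\psi=\psi_G-\psi_H$ satisfies $|\psi|\le e^{-\|T\|^2/2}$. By Plancherel's identity and H\"older's inequality,
\[
(2\pi)^n\int g^2\le\int\big(\psi^2e^{-\|T\|^2/2}\big)^{1/4}\big(e^{-\|T\|^2/6}\big)^{3/4}dT\le(2\pi)^{n/2}\,3^{3n/8}\,d^{1/2}.
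\]
Also $|g(X)|\le\pi^{-n/2}e^{-\|X\|^2/(2\kappa)}$, so $\int|g|^{1/2}\le(16\pi\kappa^2)^{n/4}$. A second use of H\"older's inequality gives
\[
\tau\le\int|g|\le\Big(\int g^2\Big)^{1/3}\Big(\int|g|^{1/2}\Big)^{2/3}\le(5\kappa)^{n/3}d^{1/6}.
\]
Thus $\sqrt\tau\le\{(5\kappa)^{4n}d^2\}^{1/24}$. Take $H=\hat G$ in Theorem \ref{thm:main}, and apply Jensen's inequality and (\ref{drate}). \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
We use Shannon's random coding argument. Let $m=\lfloor p/2\rfloor\ge p/3$ and $a=(\kappa+1)/2$. Put $\ell=-\log(1-\varrho^2)$, so that $\varrho^2\le\ell\le1/24$ and $k\ell\le m/8$. Let $\Pi\in\cG$ be the law of
\begin{equation}\label{ens}
\Sigma(O)=a\begin{pmatrix}I&\varrho O\\ \varrho O^\top&I\end{pmatrix},\qquad O\text{ uniform on }O(m),
\end{equation}
with one more diagonal entry $a$ if $p$ is odd.

An $m\times m$ standard normal matrix has polar decomposition $OP$, where $O$ is uniform and independent of $P$, and $EP=\mu I$. Since $E\tr P^2=m^2$ and $E\tr P^4=m^2(2m+1)\le3m^3$, H\"older's inequality gives $\mu^2\ge m/3$. By Jensen's inequality, for every matrix $U$,
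\begin{equation}\label{subg}
Ee^{\langle U,O\rangle}\le Ee^{\langle U,OP\rangle/\mu}\le e^{3\|U\|^2/(2m)} .
\end{equation}

\emph{The Bayes risk under $\Pi$.} Let $\bar O=E(O\mid X)$. Apply the variational formula for the Kullback--Leibler divergence and (\ref{subg}) with $U=m\bar O/3$. This shows that $m\|\bar O\|^2/6$ is at most the divergence of the posterior from the prior. The mean of that divergence is the mutual information between $O$ and $X$. It is at most the divergence of $\varphi_{\Sigma(O)}$ from $\varphi_{aI}$, which equals $km\ell/2$. Hence $E\|\bar O\|^2\le3k\ell\le m/2$, and
\begin{equation}\label{mmse}
E_\Pi\|\Sigma-M_\Pi(X)\|^2=2a^2\varrho^2\big(m-E\|\bar O\|^2\big)\ge a^2\varrho^2m .
\end{equation}

\emph{Separation of two draws.} For independent $O$ and $\tilde O$, put $\Gamma=(O-\tilde O)^\top(O-\tilde O)/4$, so that $0\preceq\Gamma\preceq I$. By the formula for the affinity of two normal laws and the concavity of the logarithm,
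\[
\int\sqrt{\varphi_{\Sigma(O)}\varphi_{\Sigma(\tilde O)}}
=\det\Big(I+\frac{\varrho^2}{1-\varrho^2}\Gamma\Big)^{-k/2}
\le e^{-k\ell\tr\Gamma/2}=e^{-k\ell(m-\langle O,\tilde O\rangle)/4}.
\]
By (\ref{subg}), the mean of the right side is at most $\exp(-k\ell m/4+3k^2\ell^2/32)\le e^{-k\ell m/5}$.

\emph{A random prior.} Let $G$ be uniform on $2N$ independent draws from $\Pi$, and average all risks over these draws. With probability at least $1/2$, the index of the atom used by unit $0$ is used by no other unit. On this event, $(\Sigma_0,X_0)$ has its law under $\Pi$ and is independent of the other data. By (\ref{mmse}), every estimator has average squared error at least $a^2\varrho^2m/2$.

A statistician who knows $G$ can choose the atom of largest likelihood. By the union bound and the affinity bound, this errs with average probability at most $2Ne^{-k\ell m/5}\le1/32$. An error costs at most $8a^2\varrho^2m$. Hence $M_G$ has average squared error at most $a^2\varrho^2m/4$. The average regret of every estimator is therefore at least $a^2\varrho^2m/(4p)\ge c_\kappa$. \qed

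\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:holdout}.}
We combine random coding with the soft covering argument of Han and Verd\'u (1993). Fix $k$, take $p=2kn$, and let $n\to\infty$. Under $\Pi$, let $\Sigma$ have $n$ independent diagonal blocks of the form (\ref{ens}) with $m=k$. By (\ref{mmse}), every function of $X$ has mean squared error at least $\varrho^2p/2$ under $\Pi$.

Let $I_j<\infty$ be the mutual information between one block and its first $j$ replicates. The posterior given $k-1$ replicates is not degenerate, so $I_{k-1}<I_k$. Choose $I_{k-1}<r_1<r_2<r_3<I_k$. Let $\Lambda_j$ be the likelihood ratio $\varphi_\Sigma/f_\Pi$ based on the first $j$ columns. Under $\Pi$, the law of large numbers gives $n^{-1}\log\Lambda_j\to I_j$ in probability. Let $G$ be uniform on $K=\lceil e^{nr_2}\rceil$ independent draws $\Sigma^{(1)},\ldots,\Sigma^{(K)}$ from $\Pi$. We again average over these draws, after which $(\Sigma,X)$ has its law under $\Pi$.

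\emph{With $k$ replicates.} The true atom has $\Lambda_k>e^{nr_3}$ with probability tending to one. By Markov's inequality, some other atom has this property with probability at most $Ke^{-nr_3}\to0$. Hence $E\|M_G(X)-\Sigma\|^2=o(p)$.

\emph{With $k-1$ replicates.} Let $Y$ consist of $k-1$ columns, and use the same symbols for densities and posterior means based on $Y$. For fixed $Y$,
\[
\frac{f_G(Y)}{f_\Pi(Y)}\{M_G(Y)-M_\Pi(Y)\}=\frac1K\sum_{c=1}^K\Lambda_{k-1}(\Sigma^{(c)},Y)\{\Sigma^{(c)}-M_\Pi(Y)\}
\]
is an average of independent terms with mean zero. Split each term according to whether $\Lambda_{k-1}\le e^{nr_1}$, and center the two parts. Bound the first part in mean square and the second in mean, using $\|\Sigma^{(c)}-M_\Pi(Y)\|\le\kappa\sqrt p$. Integrating against $f_\Pi$ gives
\[
E\|M_G(Y)-M_\Pi(Y)\|\le\kappa\sqrt p\,\Big\{(e^{nr_1}/K)^{1/2}+2P_\Pi(\Lambda_{k-1}>e^{nr_1})\Big\}=o(\sqrt p).
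\]
The norm on the left never exceeds $\kappa\sqrt p$, so its second moment is $o(p)$. By convexity, $E\|\bar M_G(X)-\bar M_\Pi(X)\|^2=o(p)$.

The rule $\bar M_\Pi$ does not depend on the atoms, so its mean squared error is at least $\varrho^2p/2$. That of $\bar M_G$ is therefore at least $\varrho^2p/2-o(p)$, while that of $M_G$ is $o(p)$. The difference is the average of $\int\|\bar M_G-M_G\|^2dF_G$, and some realization of $G$ attains at least this average. \qed

\end{document}
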